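# Logarithmic-Time Updates and Queries by Parenthesizing a Matrix Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Delcher, Grove, Kasif and Pearl showed that a singly connected Bayesian network with $N$ nodes can be preprocessed in linear time so that every evidence update and every marginal query takes $O(\log N)$ time. We give a short, self-contained proof. The probability of the evidence is written as a nested matrix product in which each conditional probability table occurs once, and the product is parenthesized evenly. An update walks up the resulting formula, and a query walks down it carrying two vectors. The proof uses no tree contraction, no reduction to binary trees and no equations for $\pi$-messages. It matches the original dependence on domain size for causal trees and improves it for join trees and polytrees.

## 1 INTRODUCTION

A Bayesian network is often consulted many times while its evidence changes one observation at a time. An *update* changes the observation at one variable, and a *query* asks for the distribution of one variable given the current observations. Queries in general networks are NP-hard [Coo90]. In singly connected networks, the classical algorithm [Pea88] spends linear time on each round of updating and querying. Delcher, Grove, Kasif and Pearl [DGKP95] reduced this to logarithmic time. Our purpose is to prove their theorem more simply.

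Their theorem also controls the dependence on the number $k\ge 2$ of values of a variable, so we keep track of $k$ throughout. Smaller domains are padded with values of probability zero. As in [DGKP95], the graph is fixed and arithmetic operations have unit cost. All bounds are deterministic and hold in the worst case.

Section 2 treats *causal trees*, in which no node has two parents. We obtain $O(k^3\log N)$ time per update and $O(k^2\log N)$ time per query, after preprocessing linear in $N$.

The original proof makes the tree binary and contracts it in rounds, in the manner of [MR85]. It checks that contraction preserves Pearl's equations for $\lambda$ and for $\pi$. It then recovers $\lambda$ by one recursion and $\pi$ by another, which passes triples of vectors between the contracted trees. Later proofs [AIMS07, AIMS08, SAIM11] also allow the graph to change. They too rest on contraction: they build a hierarchy of clusters, attach a function to the boundary of each cluster, and derive a downward recursion for marginals.

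We leave the tree as it is and work with a formula for a single number, the probability of the evidence. Balancing only inserts parentheses, so it is correct by associativity. Queries are correct because of one identity, which holds at every step of a walk down the formula.

Section 4 applies the same procedures to join trees. Section 5 deduces that a polytree with at most $p$ parents per node admits updates in $O((k^{p+1}+k^3)\log N)$ time and queries in $O(k^{p+1}\log N)$ time. The corresponding bounds in [DGKP95] are $O(k^{p+3}\log N)$ and $O(k^{p+2}\log N)$.

## 2 CAUSAL TREES

Consider a tree with $N$ nodes and root $r$. Node $v$ carries a variable $X_v$, has parent $pa(v)$, and may have any number of children. We give the root a fictitious parent with a single value. The joint distribution is the product of the tables $\Pr(X_v\mid X_{pa(v)})$.

The evidence at $v$ is a vector $\epsilon_v$, with $\epsilon_v(y)=1$ if the observations allow $X_v=y$ and $\epsilon_v(y)=0$ otherwise. Define the matrix

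$$M_v(x,y)=\Pr(X_v=y\mid X_{pa(v)}=x)\,\epsilon_v(y).$$

Thus $M_r$ has one row. The probability of the evidence is

$$Z=\sum_{(x_v)}\ \prod_v M_v(x_{pa(v)},x_v), \tag{1}$$

where the sum is over all assignments of values to the nodes.

If we set every column of $M_v$ except column $y$ to zero, then $Z$ becomes $\Pr(X_v=y,\text{ evidence})$. A query must find these $k$ numbers. Dividing them by their sum gives $Bel(X_v)=\Pr(X_v\mid\text{evidence})$ whenever the latter is defined.

We need no other facts about probability. Lemmas 1–3 hold for arbitrary real matrices $M_v$, even if different nodes have different numbers of values.

### 2.1 A TREE AS A MATRIX PRODUCT

Let $\mathbf 1$ denote a column of ones of the appropriate size. If the tree is a path, then $Z=M_1M_2\cdots M_N\mathbf 1$, and this product is easily parenthesized to depth $\lceil\log_2 N\rceil$. To accommodate side branches, define the *bracket* of a matrix $A$ to be the diagonal matrix of its row sums:

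$$[A]=\mathrm{Diag}(A\mathbf 1).$$

Let $*$ denote the entrywise product of vectors, the result having the shape of the left operand. For a row $a$ and a column $b$,

$$[A]\,b=(A\mathbf 1)*b \qquad\text{and so}\qquad a\,[A]\,b=(a*b)\,A\,\mathbf 1. \tag{2}$$

List the children of $v$ as $w_1,\dots,w_d$, **putting a child with a largest subtree last**. The *word* of $v$ is the expression

$$W_v=M_v\,[W_{w_1}]\cdots[W_{w_{d-1}}]\;W_{w_d},$$

with $W_v=M_v$ at a leaf. We call the symbols $M_u$ *letters*. The word $W_v$ contains the letter of each node in the subtree of $v$ exactly once. We use the same symbol for an expression and for its value.

**Lemma 1:** $Z=W_r\mathbf 1$.

*Proof.* Let $z_v(x)$ be the sum (1) for the subtree of $v$ alone, with the value of $pa(v)$ fixed at $x$. The subtrees of the children are disjoint, so

$$z_v(x)=\sum_y M_v(x,y)\prod_{i=1}^d z_{w_i}(y).$$

By (2), $W_v\mathbf 1=M_v\big((W_{w_1}\mathbf 1)*\cdots*(W_{w_d}\mathbf 1)\big)$, where an empty product is $\mathbf 1$. This is the same recurrence. Hence $W_v\mathbf 1=z_v$ by induction, and $z_r=Z$. ∎

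### 2.2 BALANCE OPERATION

Written out, a word is a sequence of *factors*, each a letter or a bracketed word. A *segment* $S$ is a run of consecutive factors of a word. Its length $|S|$ is its number of letters, including those inside brackets. Our ordering of the children ensures that

$$\text{if } [W_w] \text{ is a factor of } W_v, \text{ then } |W_w|\le |W_v|/2. \tag{3}$$

Indeed, outside this bracket $W_v$ contains the word of the last sibling of $w$, which is at least as long as $W_w$.

We parenthesize a segment by cutting it at its middle letter.

> FUNCTION BALANCE$(S)$
>
> 1. Write $S=UfV$, where $f$ is the factor containing letter number $\lceil |S|/2\rceil$. Then $|U|,|V|\le |S|/2$.
> 2. If $f$ is a bracket $[W_w]$, replace it by $[\text{BALANCE}(W_w)]$.
> 3. Return $(\text{BALANCE}(U)\cdot f)\cdot\text{BALANCE}(V)$, omitting $U$ or $V$ if it is empty.

Let $\Phi=\text{BALANCE}(W_r)$. We view this formula as a tree whose leaves are the $N$ letters and whose other nodes are $N-1$ binary products and fewer than $N$ brackets. Only parentheses have been added, so $Z=\Phi\mathbf 1$.

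**Lemma 2:** $\Phi$ has depth $O(\log N)$ and can be constructed in $O(N)$ time.

*Proof.* The length of the argument never increases during the recursion, and any two successive steps at least halve it. This is clear if the first step passes to $U$ or $V$. Otherwise the first step passes to an entire word $W_w$, and the second halves the length, by step 1 or by (3). So there are at most $2\log_2N+2$ levels of recursion, and each adds at most three to the depth.

For the running time, store the factors of $W_r$ and of each bracketed word in arrays, with their cumulative lengths. There are at most $2N$ factors in all. Step 1 is then a binary search, costing $O(1+\log|S|)$. By the halving property, a given letter lies in at most two arguments with length in $[2^i,2^{i+1})$. There are therefore at most $2N/2^i$ such calls, and the total time is $O\big(\sum_{i\ge0}(i+1)N/2^i\big)=O(N)$. ∎

The data structure is $\Phi$, with the current value of each subformula stored at its node. Each $v$ points to the leaf $M_v$, and each node of $\Phi$ points to its parent.

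The tools used here are familiar. Following a largest child gives the heavy paths of Sleator and Tarjan [ST83], and cutting by weight is a classical way to build search trees [Meh75]. The two are combined in spine decompositions (see [BD08]) and in the "global balanced binary tree" of programming-contest folklore, which maintains dynamic programs on trees as matrix products. Cohen and Tamassia [CT95] use path decompositions to maintain arithmetic expressions. Absorbing a side branch as a diagonal matrix is part of the RAKE operation of [DGKP95]. Making the bracket an operation in its own right puts long paths and large sets of siblings into the same product, so one procedure balances both.

### 2.3 UPDATES

Changing the evidence at $v$ changes only the letter $M_v$. We recompute it and then its ancestors in $\Phi$, in ascending order. No other subformula contains $M_v$. An update therefore evaluates $O(\log N)$ products and brackets.

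### 2.4 QUERIES

A query follows the same path in the opposite direction, carrying a row $a$ and a column $b$.

> FUNCTION QUERY$(v)$
>
> 1. Start at the root of $\Phi$ with $a=(1)$ and $b=\mathbf 1$.
> 2. Descend to the leaf $M_v$. On passing
>    - from $AB$ to $A$, replace $b$ by $Bb$;
>    - from $AB$ to $B$, replace $a$ by $aA$;
>    - from $[A]$ to $A$, replace $(a,b)$ by $(a*b,\mathbf 1)$.
> 3. Return $(aM_v)*b$.

**Lemma 3:** Entry $y$ of QUERY$(v)$ is the value that $Z$ takes when all columns of $M_v$ except column $y$ are set to zero.

*Proof.* At every subformula $F$ on the path,

$$Z=a\,F\,b.$$

This holds at the root, and each step preserves it, by associativity or by (2). The vectors $a$ and $b$ are computed only from subformulas off the path, and these do not contain $M_v$. So the final identity $Z=aM_vb$ remains true, with the same $a$ and $b$, when $M_v$ is replaced by any matrix of the same shape. Keeping only column $y$ gives $(aM_v)(y)\,b(y)$. ∎

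A matrix product costs $O(k^3)$ time, while a bracket or a step of QUERY costs $O(k^2)$. We have proved the following.

**Theorem 4:** After $O(k^3N)$ preprocessing time, and in $O(k^2N)$ space, any causal tree supports updates in $O(k^3\log N)$ time and queries in $O(k^2\log N)$ time.

## 3 EXAMPLE: A CHAIN

Take the example of [DGKP95]: a chain $x_1\to x_2\to x_3\to x_4$, with an evidence leaf $e_i$ below each $x_i$ and a second leaf $e_5$ below $x_4$. Write $M_i$ for the letter of $x_i$ and $E_i$ for that of $e_i$. The word of the root is

$$M_1[E_1]\,M_2[E_2]\,M_3[E_3]\,M_4[E_4]\,E_5 .$$

Its middle letter is $M_3$, and BALANCE returns $\Phi=(UM_3)V$, where

$$U=(M_1[E_1])\,(M_2[E_2]),\qquad V=([E_3]M_4)\,([E_4]E_5).$$

An update at $e_4$ recomputes $E_4$, $[E_4]$, $[E_4]E_5$, $V$ and $\Phi$. A query at $x_2$ reaches $M_2$ with

$$a=M_1[E_1],\qquad b=[E_2]\big(M_3(V\mathbf 1)\big).$$

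Up to normalization, $aM_2$ and $b$ are Pearl's vectors $\pi(x_2)$ and $\lambda(x_2)$. One descent has produced both.

## 4 JOIN TREES

A *join tree* for a distribution is a rooted tree in which each node $v$ carries a set $C_v$ of variables and a table $\phi_v$ indexed by the assignments to $C_v$, such that:

1. the nodes containing any given variable form a nonempty connected set;
2. the distribution is $\prod_v\phi_v$.

The standard method for general networks produces such a tree [LS88], and we take it as the input. Let $N$ bound the numbers of nodes and of variables. Suppose that $|C_v|\le n$ and $|C_v\cap C_{pa(v)}|\le c$, where $1\le c\le n$, and put $K=k^n$ and $L=k^c$. The fictitious parent of the root carries the empty set.

For each variable $X$, attach a new leaf with set $\{X\}$ to some node containing $X$. Its table is the evidence vector of $X$. Let the values of a node $v$ be the assignments to $C_v$, and define

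$$M_v(x,y)=\begin{cases}\phi_v(y)&\text{if $x$ and $y$ agree on } C_v\cap C_{pa(v)},\\ 0&\text{otherwise.}\end{cases}$$

By property 1, a choice of node values that agree across every edge is the same thing as an assignment to all the variables. By property 2, the sum (1) is therefore the probability of the evidence. Lemmas 1–3 apply, and we update or query $X$ at its new leaf.

It remains to store the matrices economically. Call a matrix with at most $K$ rows and columns *compact* if it is diagonal, or is given as $PGQ$, where

- $G$ has at most $L$ rows and columns;
- $P$ has at most one nonzero entry in each row;
- $Q$ has at most one nonzero entry in each column.

Diagonal matrices, $P$ and $Q$ are stored sparsely.

**Lemma 5:** Every letter is compact. A compact matrix can be multiplied by a vector, on either side, in $O(K+L^2)$ time. Brackets and products of compact matrices can be computed in compact form in $O(K+L^3)$ time.

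*Proof.* Let $s$ range over the assignments to $C_v\cap C_{pa(v)}$. Put $P(x,s)=1$ if $x$ restricts to $s$, and $Q(s,y)=\phi_v(y)$ if $y$ restricts to $s$, with all other entries zero. Then $M_v=PIQ$.

To multiply by a vector, apply the factors in turn. In particular this gives $A\mathbf 1$, and hence $[A]$.

Multiplying by a diagonal matrix rescales the rows of $P$, the columns of $Q$, or the entries of another diagonal matrix. Any other product has the form

$$(PGQ)(P'G'Q')=P\,\big(G\,(QP')\,G'\big)\,Q'.$$

Each of the at most $K$ values of the summation index in $QP'$ contributes to at most one entry, so $QP'$ costs $O(K+L^2)$. The two multiplications by $G$ and $G'$ cost $O(L^3)$. ∎

The restrictions needed for a letter can be tabulated in $O(k+k^2+\dots+k^n)=O(K)$ time, by extending assignments one variable at a time. Running the procedures of Section 2 on compact matrices now gives the following.

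**Theorem 6:** After $O((k^n+k^{3c})N)$ preprocessing time, a join tree supports updates in $O((k^n+k^{3c})\log N)$ time and queries in $O((k^n+k^{2c})\log N)$ time.

Since $c\le n$, this implies the bounds $O(k^{n+2c}\log N)$ and $O(k^{n+c}\log N)$ of [DGKP95]. The idea of factoring through the intersections is theirs, and the extra saving comes from keeping the outer factors sparse. Pennock [Pen98] obtains a similar saving for parallel inference.

## 5 POLYTREES

A *polytree* is a Bayesian network whose underlying undirected graph is a tree. Suppose it has $N$ variables, each with at most $p$ parents, where $p\ge1$. We use its factor graph [KFL01] as a join tree, which avoids any discussion of chordal graphs.

For each variable $X$, create a *variable node* with set $\{X\}$ and a table of ones. Also create a *family node*, whose set consists of $X$ and its parents and whose table is $\Pr(X\mid\text{parents of }X)$. Join each family node to the variable nodes of its members.

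This graph is connected because the polytree is. It has $2N$ nodes and $N+(N-1)$ edges, so it is a tree, which we root anywhere. The nodes containing a given variable form a star, and the product of the tables is the joint distribution. Theorem 6 therefore applies with $n=p+1$ and $c=1$.

**Theorem 7:** After $O((k^{p+1}+k^3)N)$ preprocessing time, a polytree supports updates in $O((k^{p+1}+k^3)\log N)$ time and queries in $O(k^{p+1}\log N)$ time.

For $p\ge2$, the coefficient of $\log N$ in both bounds is of the order of the size of one conditional probability table.

## 6 CONCLUSION

The authors of [DGKP95] point to the need for top-down messages as a main difference between probabilistic networks and arithmetic expressions. In the proof above, the top-down computation is read off the bottom-up formula. This is an instance of Darwiche's principle that marginals are derivatives of the probability of the evidence [Dar00]. The identity $Z=aFb$ says that the derivative of $Z$ with respect to any subformula is a matrix of rank at most one. That is why two vectors suffice, and why a query in a causal tree is cheaper than an update by a factor of $k$.

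The same update procedure can replace an entire table, since it never uses the form of the new letter. Changes to the graph lie outside both the original theorem and this proof; for those, see [AIMS07, AIMS08, SAIM11].
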